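# Estimating Classification Errors without Labels: The Sample Complexity of Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Donmez, Lebanon and Balasubramanian (2010) proved that the error rates of $k$ conditionally independent classifiers with symmetric noise can be estimated consistently from unlabeled data if the label marginal is known and not uniform. We determine how many examples this takes for each marginal and each vector of error rates bounded away from zero. The answer is an explicit formula. At relative accuracies finer than order $1/\sqrt{\log (ek)}$ it is sharp up to a factor independent of $k$, and at coarser ones up to a logarithm. A single estimator attains it on all instances. The matching lower bound holds even for an estimator that is told that the error rates are, up to order, one of two given vectors.

**Keywords:** classification, latent variable models, instance optimality, crowdsourcing

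## 1. Introduction

A classifier $f:\mathcal X\to\mathcal Y=\{1,\dots,l\}$ is usually judged by its risk

$$R(f)=P(f(x)\neq y).$$

Suppose that we can run $k$ classifiers $f_1,\dots,f_k$ on independent examples and that we know the marginal $p(y)$, but that we never see a label. Donmez et al. (2010, Proposition 3 and Corollary 5) showed that the risks can still be recovered in the limit of infinite data. They assume that the classifiers are better than chance, have symmetric and conditionally independent noise, and that $p(y)$ is not uniform.

This leaves open how much data a given ensemble needs. The Fisher information answers the question only when the sample is large enough to reveal which classifiers are good. Worst-case bounds, such as those of Bonald and Combes (2017), answer it only for the hardest ensemble in a class. Either answer can be wrong by a power of $k$ for the ensemble at hand.

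We answer the question one ensemble at a time. For a vector of accuracies $\theta$ and a relative error $\eta$ we define a number $n^*(\theta,\eta)$. Under the mild conditions stated in Section 3, we prove two things:

- One estimator, which does not know $\theta$, reaches relative error $\eta$ with $O(n^*)$ examples.
- Every estimator needs $\Omega(n^*)$ examples, even if it only has to work on the reorderings of $\theta$ and of one nearby vector.

The constants do not depend on $k$ or $p(y)$. Uniform marginals, random guessers and ensembles much larger than the sample are all allowed.

Section 2 sets up the model and defines $n^*$. Section 3 states the results. Section 4 constructs and analyzes the estimator, and Section 5 proves the lower bound. Section 6 discusses earlier work and limitations.

## 2. The Estimation Framework

Let $K(y,y')=l\,I(y=y')-1$. Given the label $y$, the outputs $\hat y_j=f_j(x)$ are independent and

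$$P(\hat y_j=y'\mid y)=\frac{1+a_jK(y',y)}{l},\qquad a_j=\frac{l\theta_j-1}{l-1}\in[0,1].$$

This is the symmetric noise model with accuracies $\theta_j=1-R(f_j)\ge 1/l$. We call $a_j$ the *skill* of $f_j$.

We estimate $R(f_1)$; the other risks are handled by renumbering. Put $\alpha=a_1$. An estimate is *$\eta$-accurate* if

$$|\hat R(f_1)-R(f_1)|\le\eta\,(\theta_1-1/l),$$

which is the same as $|\hat\alpha-\alpha|\le\eta\alpha$. Let $b_1\ge b_2\ge\cdots$ be the skills of $f_2,\dots,f_k$ in decreasing order, padded with zeros. The classifier with skill $b_j$ has *rank* $j$. A *reordering* of $\theta$ permutes $\theta_2,\dots,\theta_k$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $l$. In the lower bound they also depend on a margin $\kappa$.

### 2.1 Moment Identities

Encode the classes by the vertices $\phi(y)$ of a regular simplex, so that $\langle\phi(y),\phi(y')\rangle=K(y,y')/(l-1)$. The unit vector $X_j=\phi(\hat y_j)$ satisfies $\mathsf E[X_j\mid y]=a_j\phi(y)$. The imbalance of the marginal is

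$$\mu=\|\mathsf E\phi(y)\|=\Big(\frac{l\sum_yp(y)^2-1}{l-1}\Big)^{1/2}.$$

A *vote* is a sum $V_w=\sum_{j\ge1}w_jX_j$ with $\|w\|_2=1$. Its *signal* is $\sigma=\sum_jw_ja_j$. If $\mu>0$ we also use the constant vector $X_0=\mathsf E\phi(y)/\mu$ and assign it the signal $\mu$.

Write $[U,U']=\mathsf E\langle U,U'\rangle$. For two votes with disjoint supports, or for $X_0$ and a vote, this moment is the product of the two signals. Hence, if $V_1,V_2,V_3$ are votes on disjoint subsets of $\{2,\dots,k\}$,

$$\alpha=\frac{[X_1,X_0]}{\mu},\quad
\alpha=\frac{\mu[X_1,V_1]}{[X_0,V_1]},\quad
\alpha^2=\frac{[X_1,V_1][X_1,V_2]}{[V_1,V_2]},\quad
\alpha^2=\frac{[X_1,V_1]^2[V_2,V_3]}{[V_1,V_2][V_1,V_3]},\tag{1}$$

whenever the denominators are nonzero. The difficulty is to find votes with large signals without knowing the skills.

### 2.2 The Usable Strength of an Ensemble

Define

$$\beta=\alpha^2+\mu^2+b_1^2,\qquad
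\Phi(\gamma)=\min_{m\ge2}\Big\{\sum_{3\le j\le m}b_j^2+\frac1k\Big(\sum_{j>m}b_je^{\gamma b_j^2}\Big)^2\Big\}.$$

For real $n>0$, the *usable strength* is

$$\rho=\rho_n=\max\{r\in[0,1]:\ \Phi(n(\beta+r))\ge r\}.\tag{2}$$

The maximum exists because $\Phi$ is continuous and nonnegative.

Informally, $\Phi(\gamma)$ is the squared signal available when each skill is observed with noise of variance $1/\gamma$. Its first term comes from classifiers that can be singled out, and its second from those that can only be shortlisted. Equation (2) is a fixed point because a good vote helps in turn to measure the skills.

Put $s_1=b_1^2+\rho$, $s_2=b_2^2+\rho$ and $s_3=\rho$, and define

$$\boxed{\begin{aligned}
J_n(\theta)&=n\Big(\alpha^2\mu^2+\min\big\{\alpha^2s_1,\ \ \mu^2s_1+s_2\min(s_1,\alpha^2+s_3)\big\}\Big),\\
n^*(\theta,\eta)&=\inf\{n>0:\ J_n(\theta)\ge\eta^{-2}\}.
\end{aligned}}\tag{3}$$

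Both $\rho_n$ and $J_n/n$ are nondecreasing in $n$. The definitions and the Cauchy–Schwarz inequality give

$$J_n\le n(\beta+\rho)\le4n,\qquad \min\Big\{1,\frac{(\sum_{j\ge3}b_j)^2}{2k}\Big\}\le\rho\le\min\Big\{1,\sum_{j\ge3}b_j^2\Big\}.\tag{4}$$

### 2.3 Special Cases

**One classifier.** For $k=1$ we have $n^*=(\alpha\mu\eta)^{-2}$.

**Equal skills.** Let $\mu=0$, $k\ge4$ and $a_j=a$ for all $j$. By (4), $\rho\asymp\min(1,ka^2)$. For an absolute error $\varepsilon=\eta a$ in the skill,

$$n^*\asymp\frac{1}{\varepsilon^2\min(1,ka^2)}.\tag{5}$$

**Skilled classifiers hidden among guessers.** Let $\mu=0$ and $\alpha=1/2$. Suppose that $m\ge4$ other classifiers have skill $m^{-1/2}$ and the rest have skill $0$. Then $\Phi(\gamma)\asymp\min\{1,(m/k)e^{2\gamma/m}\}$, the argument of $\Phi$ in (2) is of order $n$, and $J_n\asymp n(1/m+\rho)^2$. For $\eta^{-2}\ge\log(ek)$ this gives

$$n^*\asymp\frac1{\eta^2}+m\log\Big(1+\frac{k^2}{m^3\eta^2}\Big).\tag{6}$$

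An estimator that knew which classifiers are skilled could discard the others and would need only $O(\eta^{-2})$ examples. For $m\asymp\sqrt k$, not knowing this costs at least order $\sqrt k\log k$ examples. A benchmark that reveals the order of the classifiers is therefore unattainable, which is why ours hides it.

## 3. Sample Complexity of $\hat R(f_1)$

**Proposition 1** *For every integer $n\ge1$ and every $\delta\in(0,1/2]$ there is a randomized estimator, depending only on $n,\delta,k$ and $p(y)$, that uses at most $Cn\log(1/\delta)$ unlabeled examples and has the following property. At every $\theta\in[1/l,1]^k$ with $J_n(\theta)\ge\log(ek)$, it is $J_n(\theta)^{-1/2}$-accurate with probability at least $1-\delta$.*

**Proposition 2** *Let $\kappa\in(0,1)$. There is $c=c(l,\kappa)>0$ with the following property. Suppose that $\alpha>0$, that $a_j\le1-\kappa$ for all $j$, that $0<\eta\le\kappa/12$, and that $1\le N\le c\,n^*(\theta,\eta)$. Then there is a vector $\theta'$, with skills $a_j'\in\{a_j,a_je^{3\eta},a_je^{-3\eta}\}$, such that no estimator based on $N$ examples is $\eta$-accurate with probability at least $2/3$ at all reorderings of $\theta$ and $\theta'$.*

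**Corollary 3** *Let $\theta$ and $\eta$ be as in Proposition 2. Suppose that some estimator, possibly designed for $\theta$, uses $N$ examples and is $\eta$-accurate with probability at least $2/3$ at all reorderings of all vectors whose skills are within a factor $e^{3\eta}$ of those of $\theta$. Then the estimator of Proposition 1 is $\eta$-accurate at $\theta$ with probability at least $1-\delta$ once its budget is at least*

$$C\,N\max\{1,\eta^2\log(ek)\}\log(1/\delta).$$

*In particular, for $\eta^{-2}\ge\log(ek)$ the sample complexity at constant confidence is of order $n^*(\theta,\eta)$.*

**Proof** Proposition 2 gives $n^*<N/c$. Since $J_{tn}\ge tJ_n$ for $t\ge1$, every $n\ge(N/c)\max\{1,\eta^2\log(ek)\}$ satisfies $J_n\ge\max\{\eta^{-2},\log(ek)\}$. Apply Proposition 1. ■

**Corollary 4** *Let $\alpha>0$. If $p(y)$ is not uniform, or if two other classifiers are better than chance, then $R(f_1)$ can be estimated from $N$ examples with error $O(\sqrt{\log N/N})$ almost surely, for fixed $\theta$ and $p(y)$. If neither condition holds, then $n^*=\infty$.*

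**Proof** By (3), $J_n/n\ge\alpha^2\mu^2+b_2^2\min(\alpha^2,b_1^2)$. If this is positive, use Proposition 1 with $\delta=N^{-2}$ and $n\asymp N/\log N$, and then the Borel–Cantelli lemma. If $\mu=b_2=0$, then $s_2=0$ and $J_n=0$ for all $n$. ■

## 4. Estimation Algorithm

### 4.1 Construction

We use four independent batches. The first two have size $M=D^2n$ and the last two have size $M'=D'n$. Here $D$ is a large integer depending on $l$, and $D'$ is chosen after $D$. A vector is *$m$-sparse* if it has at most $m$ nonzero entries. Objects that are undefined, for example because a group is empty, are skipped.

Draw $10^4$ independent partitions of $\{2,\dots,k\}$ into groups $G_1,G_2,G_3$, assigning each index uniformly and independently. Perform Steps 1 and 2 for each group $G$ of each partition.

**Step 1: references.** A *reference* for $G$ is a sequence of vectors $z=(z_1,\dots,z_M)$ with $M^{-1}\sum_i\|z_i\|^2=1$, computed without the second-batch outputs of $G$. It defines scores on the second batch,

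$$T_j(z)=M^{-1/2}\sum_{i=1}^M\langle z_i,X_j^{(i)}\rangle .$$

We use the following references, evaluated on the second batch and rescaled where necessary.

- (a) $X_0$, and each $X_j$ with $j\notin G$.
- (b) For each $m\le k$, both votes of a pair that maximizes the first-batch average of $\langle V_w,V_{w'}\rangle$. The maximum is over nonnegative $m$-sparse unit vectors $w,w'$, one supported on each of the other two groups.
- (c) For each other group $G'$ and each integer $1\le u\le Dk$, a sequence $z\in\phi(\mathcal Y)^M$ that maximizes $\#\{j\in G':T_j(z)\ge u\}$.

**Step 2: weights.** Form a list $\mathcal L(G)$ of unit vectors supported on $G$. It contains the coordinate vectors and the vector with equal weights on $G$. For each reference $z$ it also contains:

- an $m$-sparse maximizer of $\sum_jw_jT_j(z)$, for each $m\le k$;
- the vector with equal weights on $\{j\in G:T_j(z)\ge v\}$, for each real $v$ that makes this set nonempty.

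The list has $O(k^2)$ members.

**Step 3: selection.** A *candidate* is one of the four formulas (1), with each $V_i$ that it uses taken from $\mathcal L(G_i)$ for a common partition. On the third batch, give each moment $[U,U']$ the value

$$\hat Q(U,U')=\frac{|\operatorname{avg}\langle U,U'\rangle|}{\sqrt{(1+\operatorname{avg}\|U\|^2)(1+\operatorname{avg}\|U'\|^2)}}.$$

Select the candidate whose smallest value is largest.

**Step 4: estimation.** In the selected formula, replace each moment by the absolute value of its fourth-batch average. This gives $\hat\alpha$, and $\hat R(f_1)=(1-1/l)(1-\hat\alpha)$.

The final estimate is the median of $O(\log(1/\delta))$ independent repetitions.

### 4.2 Analysis

We use Hoeffding's and Bernstein's inequalities and the standard net argument (e.g., Vershynin, 2018, Chapters 2 and 4). The $m$-sparse unit vectors have a net of size $\exp(Cm\log(ek/m))$ on which any linear or bilinear form attains at least half of its supremum.

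For a vote with signal $\sigma$, write $V_w=\sigma\phi(y)+\xi_w$. The noise $\xi_w$ is linear in $w$. Given $y$, it is centered and has sub-Gaussian norm at most $C$. Also $\sigma^2\le\mathsf E\|V_w\|^2\le1+\sigma^2$.

Throughout this subsection $\gamma=n(\beta+\rho)$. The first lemma shows that usable strength arises in one of three ways.

**Lemma 5** *Let $\rho>0$ and $D\ge14$. At least one of the following holds.*

- *(A) $\sum_{j\ge3}b_j\ge e^{-1}\sqrt{k\rho/8}$.*
- *(B) For some $3\le m<k$, the sum $S=\sum_{3\le j\le m}b_j^2$ satisfies $S\ge\rho/2$ and $m\log(ek/m)\le3D\gamma S$.*
- *(C) There are an integer $1\le\tau\le\log(ek)/D$ and a set $\Lambda$ of $q\ge1$ consecutive ranks, all at least $3$, such that $\tau\le\gamma b_j^2<\tau+1$ on $\Lambda$ and*

$$q^2e^{9\tau}\ge k\rho\gamma,\qquad q\ge e^{D-10}\rho\gamma .\tag{7}$$

*In case (C), $\beta<\rho$ implies $\rho>1/20$.*

**Proof** Let $m$ be the largest index in $\{3,\dots,k-1\}$ with $D\gamma b_m^2\ge\log(ek/m)$, or $m=2$ if there is none. If $S\ge\rho/2$, then $m\ge3$ and $mb_m^2\le3S$, so (B) holds.

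Otherwise $\Phi(\gamma)\ge\rho$ gives $\sum_{j>m}b_je^{\gamma b_j^2}\ge2\sqrt{k\rho/8}$. If the terms with $\gamma b_j^2<1$ contribute at least half of this sum, (A) holds. If not, there is an integer $\tau\ge1$ for which $\Lambda=\{j>m:\tau\le\gamma b_j^2<\tau+1\}$ contributes at least $2^{-\tau}\sqrt{k\rho/8}$. Thus

$$q\sqrt{(\tau+1)/\gamma}\;e^{\tau+1}\ge2^{-\tau}\sqrt{k\rho/8},$$

which implies the first inequality in (7). The largest $j\in\Lambda$ satisfies $j\ge q$ and $D\tau<\log(ek/j)$. This bounds $\tau$ and gives $q\le ke^{1-D\tau}$. Dividing the first inequality by this bound gives the second.

Finally, suppose that (C) holds and $\beta<\rho$. Then $n(\beta+20\rho)\ge10\gamma$. Wherever the sum defining $\Phi$ is cut, one side contains half of $\Lambda$. Hence

$$\Phi(n(\beta+20\rho))\ge\min\Big\{\frac q{2\gamma},\frac{q^2e^{20\tau}}{4k\gamma}\Big\}\ge20\rho .$$

The maximality of $\rho$ forces $20\rho>1$. ■

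**Lemma 6** *Suppose that $J_n\ge1$ and that $D$ is large enough. With probability at least $0.98$ there is a partition such that, for each $i$ with $s_i>0$, the list $\mathcal L(G_i)$ contains a vector with signal at least $c\sqrt{s_i}$.*

**Proof** Call an event *likely* if its probability is at least $0.999$. Constants in this proof do not depend on $D$. By (4), $\gamma\ge1$.

*A balanced partition.* Give rank $j$ a weight according to the case in Lemma 5: $b_j$ in case (A), $b_j^2I(j\le m)$ in case (B), and $I(j\in\Lambda)$ in case (C). If $q<3$ in case (C), use $I(j\le3)$ instead. If $\rho=0$, use zero weights. In the three cases, each residue class of ranks modulo $3$ has total weight at least $\frac13\sum_{j\ge3}b_j$, $S/3$ and $q/5$, respectively.

With probability at least $1/9$, ranks $1$ and $2$, when they exist, fall in $G_1$ and $G_2$. Given this, the fraction of the weight of residue class $i$ that falls in $G_i$ has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$, independently over $i$. All of this happens with probability at least $1/1125$, so it is likely to happen for one of the $10^4$ partitions. Fix that partition.

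Coordinate vectors give signal $b_1$ in $G_1$ and $b_2$ in $G_2$. It remains to find signal $c\sqrt\rho$ in each group $G$ when $\rho>0$. In case (A), equal weights do this. If $G=G_1$ and $b_1^2\ge\rho/3$, a coordinate vector does. We exclude these situations from now on.

*A good reference.* Let $g(z)=M^{-1}\sum_i\langle z_i,\phi(y^{(i)})\rangle$. We show that some reference for $G$ satisfies

$$g(z)\ge c\sqrt{\beta+\rho}.\tag{8}$$

Let $U$ be $X_0$, or a vote outside $G$ chosen independently of the second batch, with signal $\sigma\gtrsim\sqrt{\beta+\rho}$. The average of $\langle U,\phi(y)\rangle$ has mean $\sigma$ and variance at most $1/M$, and $M\sigma^2\gtrsim D^2\gamma\ge D^2$. By Chebyshev's and Markov's inequalities, it is likely that the rescaled sequence has $g\gtrsim\sigma/\sqrt{1+\sigma^2}$. Since $\beta+\rho\le4$, this gives (8).

If $\beta\ge\rho$, one of $\mu^2,\alpha^2,b_1^2$ is at least $(\beta+\rho)/6$. A reference of type (a) then supplies such a $U$.

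Next let $\beta<\rho$ in case (B). Put $\zeta=m\log(ek/m)/M$. Since $\gamma\le2n\rho$ and $\rho\le\min(1,2S)$,

$$\zeta\le\frac{12}{D}\min(S,S^2).$$

Apply the net argument to the first-batch averages of $\langle\phi(y),\xi_w\rangle$, $\langle\phi(y),\xi_{w'}\rangle$ and $\langle\xi_w,\xi_{w'}\rangle$. It is likely that all pairs allowed in (b) satisfy

$$|\operatorname{avg}\langle V_w,V_{w'}\rangle-\sigma\sigma'|\le C\big((1+\sigma+\sigma')\sqrt\zeta+\zeta\big).$$

Some allowed pair has $\sigma,\sigma'\ge\sqrt{S/18}$, so for large $D$ the maximum average is at least $S/36$. The same inequality, applied to the maximizer, gives $\max(\sigma,\sigma')^2\gtrsim S\gtrsim\beta+\rho$. One of its two votes is the required $U$.

Last, let $\beta<\rho$ in case (C). Then $\rho>1/20$ and $n/20<\gamma<2n$. By (7), $q\ge3$ for large $D$, so another group $G'$ contains at least $q/30$ members of $\Lambda$. Choose an integer $u$ between $\sqrt{M\tau/(8\gamma)}$ and $\sqrt{M\tau/(4\gamma)}$. For large $D$ it exists, is at most $Dk$, and satisfies $u^2\ge D^2\tau/16$. Members of $\Lambda$ have $2u\le\sqrt M a_j\le4u$.

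Condition on the labels and let $z^*_i=\phi(y^{(i)})$. Fix $z\in\phi(\mathcal Y)^M$ with $g(z)\le1/8$, and set

$$\Delta_j=I(T_j(z^*)\ge u)-I(T_j(z)\ge u),\qquad j\in G'.$$

These variables are independent. The score $T_j(z)$ is an increasing function of the number of agreements between $f_j$ and $z$. Because $a_j\ge0$, this number is stochastically largest at $z^*$. Thus $\mathsf E\Delta_j\ge0$.

Hoeffding's inequality gives

$$P(T_j(z)\ge u)\le e^{-u^2/8}\ \text{ if }\sqrt Ma_j\le4u,\qquad P(T_j(z^*)<u)\le e^{-u^2/2}\ \text{ if }\sqrt Ma_j\ge2u.$$

So $\mathsf E\Delta_j\ge1/2$ for members of $\Lambda$. Moreover, every $j\in G'$ satisfies

$$\mathsf E\Delta_j^2=\mathsf E\Delta_j+2P(\Delta_j=-1)\le\mathsf E\Delta_j+2e^{-u^2/8}.$$

By Bernstein's inequality and (7), for large $D$,

$$P\Big(\sum_j\Delta_j\le0\Big)\le\exp\big(-c\min\{q,\ q^2e^{u^2/8}/k\}\big)\le\exp(-c\,e^Dn).$$

There are only $l^{D^2n}$ sequences $z$. It is therefore likely that the maximizer in (c) has $g>1/8$, which gives (8).

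*From a reference to weights.* Condition on the labels and on a reference satisfying (8). For $j\in G$,

$$T_j=\sqrt\Gamma\,a_j+\epsilon_j,\qquad\Gamma=Mg^2\gtrsim D^2\gamma,$$

where the $\epsilon_j$ are independent, centered and sub-Gaussian with variance proxy $1$.

In case (B), it is likely that $|\sum_jw_j\epsilon_j|\le C\sqrt{m\log(ek/m)}\le C\sqrt{D\gamma S}$ for all $m$-sparse unit vectors. The $m$-sparse maximizer of Step 2 then has signal at least

$$\sqrt{S/18}-C\sqrt{D\gamma S/\Gamma}\gtrsim\sqrt\rho .$$

In case (C), keep the indices with $T_j\ge v=\frac12\sqrt{\Gamma\tau/\gamma}$, and note that $v^2\gtrsim D^2\tau$. At least $q/30$ members of $G$ have skill at least $\sqrt{\tau/\gamma}$, and each is lost with probability at most $e^{-v^2/2}$. Call an index weak if its skill is below $\frac14\sqrt{\tau/\gamma}$. A weak index is kept with probability at most $e^{-v^2/8}$.

By Markov's inequality, it is likely that $q'\ge q/60$ non-weak indices and at most $ke^{-9\tau}$ weak ones are kept. By (7), equal weights on the kept set then have squared signal at least

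$$\frac{\tau}{16\gamma}\cdot\frac{q'^2}{q'+ke^{-9\tau}}\gtrsim\frac{\min\{q,\ q^2e^{9\tau}/k\}}{\gamma}\ge\rho .$$

Over the three groups we have used fewer than twenty likely events. ■

**Proof (of Proposition 1)** Define the *quality* of a moment with signals $\sigma,\sigma'$ as

$$Q=\frac{|\sigma\sigma'|}{\sqrt{(1+\sigma^2)(1+\sigma'^2)}}.$$

The quality of a candidate is the smallest quality among its moments. On the event of Lemma 6, the four formulas (1) give candidates whose squared qualities are at least constant multiples of

$$\alpha^2\mu^2,\qquad s_1\min(\alpha^2,\mu^2),\qquad s_2\min(\alpha^2,s_1),\qquad\min(\alpha^2s_1,s_2s_3),$$

respectively, whenever these numbers are positive. Their sum is at least $J_n/n$. Some candidate therefore has quality $\gtrsim\sqrt{J_n/n}$.

Condition on the lists. The candidates involve $O(k^4)$ moments. The variables $\langle U,U'\rangle/\sqrt{(1+\sigma^2)(1+\sigma'^2)}$ and $\|U\|^2/(1+\sigma^2)$ have bounded sub-exponential norms. Also $\log(ek)\le J_n\le4n$. For large $D'$, Bernstein's inequality and a union bound show that, with probability at least $0.99$, every moment satisfies

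$$\frac{Q-\epsilon}{3}\le\hat Q\le2(Q+\epsilon),\qquad\epsilon=C\sqrt{\frac{\log(ek)}{M'}}\le C\sqrt{\frac{J_n}{D'n}}.$$

So the selected candidate also has quality $\gtrsim\sqrt{J_n/n}$.

This candidate uses at most four moments. By Chebyshev's inequality, with probability at least $0.99$ their fourth-batch averages all have relative error at most $C/\sqrt{D'J_n}$. Each formula is a monomial with bounded exponents, so for large $D'$ we get $|\hat\alpha/\alpha-1|\le J_n^{-1/2}$.

One repetition thus succeeds with probability at least $0.96$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ repetitions succeeds with probability at least $1-\delta$. ■

## 5. The Lower Bound

We put the classifiers in a random order and move the skills along a path. The resulting mixture is not a product over examples, so its Fisher information is not additive. The next lemma nevertheless reduces the problem to perturbing a single example.

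**Lemma 7** *Let $\omega$ have a fixed distribution on a finite set. Given $\omega$, let observations be independent with a positive mass function $P_{\omega,u}$ on a finite set, smooth in $u$. Draw $2N-1$ observations at parameter $u$ and one at $u+t$, all with the same unobserved $\omega$. Let $F(u)$ be the Fisher information about $t$ at $t=0$ in this experiment. Then every function $h$ of $N$ observations with $|h|\le1$ satisfies*

$$\Big|\frac{d}{du}\mathsf E_uh\Big|\le2\sqrt{NF(u)}.$$

**Proof** Index $2N$ observations by $(i,\pm)$, $i\le N$. Let $\ell_{i,\pm}$ be the score of their joint distribution when only observation $(i,\pm)$ is perturbed. Each score has second moment $F(u)$.

For $\epsilon\in\{\pm1\}^N$, let $h_\epsilon$ be $h$ evaluated on the observations $(i,\epsilon_i)$. The product rule gives $\frac d{du}\mathsf E_uh=\sum_i\mathsf E[h_\epsilon\ell_{i,\epsilon_i}]$. Perturbing an observation that $h_\epsilon$ does not use leaves its mean unchanged, so $\mathsf E[h_\epsilon\ell_{i,-\epsilon_i}]=0$. Therefore

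$$\frac d{du}\mathsf E_uh=\mathsf E\Big[h_\epsilon\sum_i\epsilon_i(\ell_{i,+}-\ell_{i,-})\Big].$$

Average over independent uniform signs. The scores do not depend on the signs, so the sum has second moment at most $4NF(u)$. The Cauchy–Schwarz inequality completes the proof. ■

Two *replicas* are conditionally independent draws from the posterior of $\omega$ given the data.

**Lemma 8** *Let $L_\omega$ be the density of the data given $\omega$ with respect to a distribution $P_0$. For every set $B$ of pairs,*

$$P(\text{the replicas lie in }B)\le\Big(\mathsf E\big[I((\omega,\omega')\in B)\,\mathsf E_{P_0}L_\omega L_{\omega'}\big]\Big)^{1/2},$$

*where on the right $\omega$ and $\omega'$ are independent draws from the prior.*

**Proof** Put $L=\mathsf E_\omega L_\omega$ and $L_B=\mathsf E_{\omega,\omega'}[I((\omega,\omega')\in B)L_\omega L_{\omega'}]$. Since $L_B\le L^2$, the probability equals $\mathsf E_{P_0}[L_B/L]\le\mathsf E_{P_0}\sqrt{L_B}\le(\mathsf E_{P_0}L_B)^{1/2}$. ■

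We also need a consequence of the negative association of random permutations.

**Lemma 9 (Joag-Dev and Proschan, 1983)** *Let $\pi$ be a uniform permutation of a finite index set, let $d_j$ be real numbers, and let $h_j$ be nonnegative nondecreasing functions. Then $\mathsf E\prod_jh_j(d_{\pi(j)})\le\prod_j\mathsf Eh_j(d_{\pi(j)})$.*

The next lemma is where $\Phi$ enters the lower bound.

**Lemma 10** *Suppose that $\rho=\rho_n<1$. Let $Z=\sum_{j=3}^{k-1}b_jb_{\pi(j)}$, where $\pi$ is a uniform permutation of $\{3,\dots,k-1\}$. Put $\psi(r)=nr(\beta+\min(r,1))$. Then*

$$P(Z\ge7r)\le e^{-\psi(r)}\qquad\text{for all }r>\rho .$$

**Proof** If $k\le3$ then $Z=0$, so let $k\ge4$. Put $\gamma=n(\beta+\min(r,1))$. By (2) and $\rho<1$, we have $\Phi(\gamma)\le r$. Let $m$ attain the minimum in $\Phi(\gamma)$.

Each term of $Z$ is at most $b_{\min(j,\pi(j))}^2$, and each index is this minimum at most twice. The terms with $\min(j,\pi(j))\le m$ therefore sum to at most $2r$.

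The other terms sum to $Z'=\sum_jd_jd_{\pi(j)}$, where $d_j=b_jI(j>m)$. By Lemma 9 and the inequality $e^t-1\le te^t$,

$$\log\mathsf Ee^{\gamma Z'}\le\frac1{k-3}\sum_{j,j'}\big(e^{\gamma d_jd_{j'}}-1\big)\le\frac{\gamma}{k-3}\Big(\sum_jd_je^{\gamma d_j^2/2}\Big)^2\le4\gamma r .$$

Hence $P(Z'\ge5r)\le e^{-\gamma r}=e^{-\psi(r)}$. ■

**Proof (of Proposition 2)** Let $c_0=c_0(l,\kappa)$ be small, and set $c=c_0/2$ and $n=N/c_0$. Then $1/c_0\le n<n^*$, so $J_n<\eta^{-2}$. The other constants below do not depend on $c_0$.

*The prior and the paths.* Keep $f_1$ and the classifiers of ranks $1$ and $2$ in place, and call them *fixed*. Let $\omega$ be a uniform arrangement of the remaining classifiers.

For $0\le u\le3\eta$, multiply skill $a_j$ by $e^{uv_j}$, using one of three choices of $v$:

| path | $f_1$ | rank $1$ | all others |
|---|---|---|---|
| 1 | $+1$ | $0$ | $0$ |
| 2 | $+1$ | $-1$ | $-1$ |
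| 3 | $+1$ | $-1$ | $+1$ |

Along these paths the skills stay below $1-\kappa/2$, and their squares change by a factor of at most $2$. A further change of $u$ by at most $\kappa/4$ keeps them below $1$. We show that one path satisfies

$$F(u)\lesssim(1+J_n)/n\qquad\text{for all }u\in[0,3\eta].\tag{9}$$

On path 1, the derivative of each conditional probability is at most $C\alpha$ times that probability in absolute value. This property survives mixing, so $F\lesssim\alpha^2$. If $\mu>1/(2l)$ or $\rho=1$, then $J_n\gtrsim n\alpha^2$ and (9) follows.

We may therefore assume that $\rho<1$ and $\mu\le1/(2l)$. Since $|lp(y)-1|\le(l-1)\mu$, we then have $p(y)\ge1/(2l)$ for all $y$.

*Overlap of replicas.* Fix $u$. For two arrangements, let $a$ and $a'$ be their skill vectors at $u$. Let $Z$ be the inner product of their skill vectors at $u=0$, taken over the non-fixed positions. Under the prior, $Z$ is distributed as in Lemma 10. We bound it for replicas given $2N-1$ examples.

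Under $P_0$, let the fixed classifiers have their true joint distribution, and let all other outputs be independent and uniform. For uniform $\hat y$ we have $\mathsf EK(\hat y,y)=0$ and $\mathsf EK(\hat y,y)K(\hat y,y')=K(y,y')$. So each example contributes to $\mathsf E_{P_0}L_\omega L_{\omega'}$ the factor

$$\mathsf E\prod_{j\text{ not fixed}}\big(1+a_ja_j'K(y,y')\big),\tag{10}$$

where $y$ and $y'$ are independent draws of the label given the outputs of the fixed classifiers.

This conditional distribution is proportional to $lp(y)\prod_{j\text{ fixed}}(1+a_jK(\hat y_j,y))$, which is bounded below and equals $1+O(\sqrt\beta)$. Hence

$$0\le\mathsf EK(y,y')=\frac1l\,\mathsf E\sum_y\big(lP(y\mid\text{fixed outputs})-1\big)^2\lesssim\beta .$$

Now use $1+t\le e^t$ in (10), with Hoeffding's lemma when $Z\le1$ and with $K\le l$ when $Z>1$. The factor (10) is at most $\exp\big(CZ(\beta+\min(Z,1))\big)$. For small $c_0$ it follows that

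$$\mathsf E_{P_0}L_\omega L_{\omega'}\le e^{\psi(Z/7)/2}.$$

For $r>\rho$, integrating the tail bound of Lemma 10 gives $\mathsf E[I(Z\ge7r)e^{\psi(Z/7)/2}]\le2e^{-\psi(r)/2}$ under the prior. By Lemma 8, the replicas satisfy

$$P(Z\ge7r)\le2e^{-\psi(r)/4},\qquad r>\rho .$$

From now on $Z$ refers to the replicas. Since $\psi(r)\ge n\beta r$ and $\psi(r)\ge n\min(r,r^2)$, we have $\mathsf EZ^2\lesssim\rho^2+(n\beta)^{-2}$ and $\mathsf EZ^4\lesssim\rho^4+n^{-2}$. For any given constant $C$ we also have $\mathsf Ee^{2CZ}\lesssim1$ once $c_0$ is small, because $n\ge1/c_0$. By Cauchy–Schwarz,

$$\mathsf Ee^{CZ}\lesssim1,\qquad\mathsf EZe^{CZ}\lesssim\rho+\frac1{n\beta},\qquad\mathsf EZ^2e^{CZ}\lesssim\rho^2+\frac1n .\tag{11}$$

*The perturbed example.* Let $\nu$ be the uniform distribution on $\mathcal Y^k$; norms below are in $L^2(\nu)$. Given the other $2N-1$ examples, the perturbed example has $\nu$-density

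$$W_t=\sum_{A\subseteq\{1,\dots,k\}}e^{t\,v(A)}\,\bar a_A\,H_A,\qquad H_A(\hat y)=\sum_yp(y)\prod_{j\in A}K(\hat y_j,y).$$

Here $v(A)=\sum_{j\in A}v_j$, which does not depend on $\omega$, and $\bar a_A$ is the posterior mean of $\prod_{j\in A}a_j$. Thus $F(u)=\mathsf E\int\dot W_0^2/W_0\,d\nu$.

The functions $H_A$ are orthogonal, with $\|H_{\{j\}}\|^2=(l-1)\mu^2$ and $\|H_A\|\le l^{|A|}$. In terms of the replicas, $\mathsf E\bar a_A^2=\mathsf E\prod_{j\in A}a_ja_j'$.

Let $W^{(d)}=\sum_{v(A)=d}\bar a_AH_A$ and $B=\sum_{d\ne0}d^2e^{|d|}|W^{(d)}|$. Then $B$ bounds $|\dot W_t|$ and $|\ddot W_t|$ for $|t|\le\kappa/4$. By Cauchy–Schwarz and $|v(A)|\le|A|$,

$$\|B\|^2\lesssim\sum_{A:\,v(A)\ne0}e^{4|A|}\,\bar a_A^2\,\|H_A\|^2 .$$

On path 1, every set with $v(A)\neq0$ contains $f_1$. On path 2, every such set with $|A|\ge2$ contains two classifiers other than $f_1$. On path 3, it contains two classifiers other than the one of rank $1$.

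We treat singletons separately. For larger sets we sum first over such a pair and then over the remaining elements, using $\prod_j(1+Ca_ja_j')\lesssim e^{2CZ}$. This gives $\mathsf E\|B\|^2\lesssim\mathsf E[P_i(Z)e^{CZ}]$ on path $i$, where

$$\begin{aligned}
P_1(Z)&=\alpha^2\mu^2+\alpha^2(b_1^2+Z),\\
P_2(Z)&=\alpha^2\mu^2+\mu^2(b_1^2+Z)+(b_2^2+Z)(b_1^2+Z),\\
P_3(Z)&=\alpha^2\mu^2+\mu^2(b_1^2+Z)+(b_2^2+Z)(\alpha^2+Z).
\end{aligned}$$

*Small values of the denominator.* Let $\tilde W$ be the posterior mean of $l^{-1}\sum_y\prod_{j\text{ not fixed}}(1+a_jK(\hat y_j,y))$. Each fixed factor is at least $\kappa/2$, and $p(y)\ge1/(2l)$. Hence $W_0\ge2c_1\tilde W$ with $c_1=\kappa^3/32$.

The expansion of $\tilde W$ has constant term $1$ and no terms with $|A|=1$. For the set $\mathcal B=\{W_0<c_1\}$, Chebyshev's inequality therefore gives

$$\mathsf E\,\nu(\mathcal B)\le4\,\mathsf E\|\tilde W-1\|^2\lesssim\mathsf EZ^2e^{CZ}.\tag{12}$$

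Outside $\mathcal B$ we have $\dot W_0^2/W_0\le B^2/c_1$. On $\mathcal B$ we argue according to the path.

On path 1, $|\dot W_0|\le C\alpha W_0$, so the integral over $\mathcal B$ is at most $C\alpha^2\nu(\mathcal B)$.

On paths 2 and 3 we use $W_t\ge0$ for $|t|\le\kappa/4$. At a point where $B>0$, Taylor's theorem at $t=-(\kappa/4)\dot W_0/B$ gives

$$0\le W_0-\frac{\kappa}{8}\frac{\dot W_0^2}{B}.$$

Hence $\dot W_0^2/W_0\le8B/\kappa$ everywhere. The integral over $\mathcal B$ is then at most $C(\|B\|^2+\nu(\mathcal B))$.

Since $P_1\ge\alpha^2Z$ and $P_2,P_3\ge Z^2$, inequality (12) gives $F(u)\lesssim\mathsf E[P_i(Z)e^{CZ}]$ on each path, after enlarging $C$.

*Conclusion.* In each $P_i$ the coefficient of $Z$ is at most $2\beta$, and that of $Z^2$ is at most $1$. By (11), $F(u)\lesssim P_i(\rho)+1/n$. By (3), $\min_iP_i(\rho)=J_n/n$. This proves (9).

Let $\theta'$ be the endpoint of the chosen path. By Lemma 7, the total variation distance between the two mixtures of $N$ examples is at most

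$$6\eta\sqrt{CN(1+J_n)/n}\le6\sqrt{2Cc_0}<\tfrac13 .$$

The skills of $f_1$ at the endpoints are $\alpha$ and $\alpha e^{3\eta}$. Since $1+\eta<(1-\eta)e^{3\eta}$, no estimate is $\eta$-accurate for both. An estimator that succeeded with probability $2/3$ at all reorderings of both vectors would force the distance to be at least $1/3$. ■

## 6. Discussion

We have replaced the consistency theorem of Donmez et al. (2010) by matching upper and lower bounds at each instance of their symmetric noise model. This model is the one-coin case of that of Dawid and Skene (1979).

The closest earlier result is due to Bonald and Combes (2017), for two equally likely classes. Let $A^2$ be the product of the second and third largest skills. They show that order $A^{-4}\varepsilon^{-2}$ examples are necessary and sufficient for absolute error $\varepsilon$ in the worst case, up to a logarithm and a term for determining signs. With $\varepsilon=\eta\alpha$, the bound in the proof of Corollary 4 gives $n^*\le(b_1b_2\varepsilon)^{-2}\le A^{-4}\varepsilon^{-2}$. By (5), $n^*$ is smaller by a factor of order $k^2$ when all skills equal $k^{-1/2}$. The third formula in (1) is their triangular estimator, and path 2 extends their lower-bound construction. They also allow negative skills and missing outputs, which we do not.

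Gao and Zhou (2013) estimate binary accuracies at the supervised rate. They assume imbalanced classes, at least logarithmic total squared skill, and more than $k^2$ examples. Zhang et al. (2016) obtain optimal rates for general confusion matrices when the ensemble is strong enough to recover the labels. Parisi et al. (2014) and Jaffe et al. (2015) exploit the rank-one structure of the second moments. Ma et al. (2020) extend this approach to sparse assignments and use the multiclass moment identity of Section 2.1. To our knowledge, no earlier work gives matching bounds at every instance with constants free of $k$.

Several of our tools come from elsewhere:

- Competing with an estimator that knows the instance up to order follows Orlitsky and Suresh (2015) and Valiant and Valiant (2016). A benchmark with a single alternative follows Cai and Low (2015).
- Equation (2) resembles the fixed-point equations of Bayesian low-rank estimation (Lelarge and Miolane, 2019).
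- Reference (b) adapts exhaustive sparse principal component analysis (Berthet and Rigollet, 2013). Reference (c) counts exceedances, as in Donoho and Jin (2004).
- Lemma 7 applies ghost-sample symmetrization, in the paired form used by Steinke and Zakynthinou (2020), to scores.
- Lemma 8 is a form of a known second-moment argument; see Banks et al. (2018) and Du et al. (2026).
- The bound on the derivative of a nonnegative function is Glaeser's (1963).

Some limitations remain. The constants depend on $l$, and the lower bound requires error rates bounded away from zero. For $\eta^{-2}<\log(ek)$, the two bounds can differ by the factor $\eta^2\log(ek)$. Our estimator is not the maximum likelihood estimator, and we make no claim that the latter is instance optimal.

Finally, references (b) and (c) take exponential time as described. If $\beta$ is bounded below, for example because one classifier is clearly better than chance, references of type (a) already suffice in the proof of Lemma 6. The other two types can then be dropped, and the estimator runs in polynomial time with constants depending on that bound. We do not know whether $n^*$ can be attained efficiently in general.
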